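\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[nottoc]{tocbibind}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{dsfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]

\title{A Cheeger-Type Inequality for Iterated Fuzzy Decompositions\\ of Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much can be proved by iterating the fuzzy decomposition method down to two-state chains. We let each step hand its unused edge capacity to the next one, and we study the best Poincaré bound $\beta$ obtainable in finitely many steps. For every finite irreducible reversible chain with exit rates at most one, $\beta$ lies between $\Phi^2/(C\log^3\pi_{\min}^{-1})$ and $4\Phi^2/q_{\min}$. Here $\Phi$ is the conductance, $\pi_{\min}$ the smallest stationary mass, $q_{\min}$ the smallest positive rate and $C$ an absolute constant. Thus every such chain has a decomposition proof of Cheeger's bound up to a cubed logarithm, and for simple random walks on bounded-degree graphs no such proof beats Cheeger's bound by more than a constant factor. The cubed logarithm is optimal: on a random cubic graph with $n$ vertices, $\beta$ is of order $1/\log^3 n$ with high probability.
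\end{abstract}

\tableofcontents

\section{Introduction}
A common way to prove a functional inequality for a Markov chain is to cut the state space into pieces, couple the pieces along single transitions, and recurse \cite{LY,JS,HS}. The method often gives sharp results, but it needs very special partitions, and it cannot break up even a path with three vertices. Chen \cite{Chen} extended it to fuzzy partitions, in which a state may belong partly to several classes. This raises a question: which chains can be handled once fuzzy partitions are iterated, and how good is the resulting bound? This paper shows that every finite irreducible reversible chain can be handled, and estimates the best bound from both sides in terms of the conductance.

\subsection{Reversible Markov Chains and Conductance}
Let $Q$ be an irreducible Markov generator on a finite set $\Omega$ with $|\Omega|\ge 2$, reversible under $\pi$. Its transition graph $G=(\Omega,E)$ has an edge $e=\{x,y\}$ whenever $Q(x,y)>0$, and the \emph{capacity} of this edge is $c(e):=\pi(x)Q(x,y)$. Functions on edges are extended to sets of edges by summation. The Dirichlet form is
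\[\mathcal{E}(f,g):=\sum_{e=\{x,y\}\in E}c(e)(f(x)-f(y))(g(x)-g(y)).\]
The Poincaré constant $\lambda(Q)$ and the modified log-Sobolev constant $\alpha(Q)$ are the largest numbers such that
\[\mathcal{E}(f,f)\ge\lambda(Q)\Var_\pi f\quad\text{and}\quad \mathcal{E}(f,\log f)\ge\alpha(Q)\Ent_\pi f\]
for all $f>0$, where $\Ent_\pi f:=\E_\pi[f\log f]-\E_\pi f\log\E_\pi f$. One always has $\alpha(Q)\le2\lambda(Q)$ \cite{BT}. Writing $\partial S$ for the set of edges with exactly one end in $S$, the \emph{conductance} is
\[\Phi:=\min_{0<\pi(S)\le1/2}\frac{c(\partial S)}{\pi(S)}.\]
We call $Q$ \emph{normalized} if $|Q(x,x)|\le1$ for all $x$. In that case Cheeger's inequality reads $\Phi^2/2\le\lambda(Q)\le2\Phi$ (see \cite{LP}). We write $\pi_{\min}$ for the smallest value of $\pi$ and $q_{\min}$ for the smallest positive entry of $Q$. The letter $C$ denotes positive absolute constants, and $\asymp$ denotes equality up to such constants.

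\subsection{Fuzzy Decomposition and Decomposition Trees}
A fuzzy partition is a finite family $(a_i)_{i\in I}$ of nonzero functions $a_i:\Omega\to[0,1]$ with $\sum_ia_i=1$. Following \cite{Chen}, put $\hat\pi(i):=\E_\pi a_i$ and $\pi_i:=a_i\pi/\hat\pi(i)$. The restriction chain $Q_i$ on the class $\{a_i>0\}$ and the projection chain $\hat Q$ on $I$ have off-diagonal entries
\[Q_i(x,y):=a_i(y)Q(x,y),\qquad \hat Q(i,j):=\frac{1}{\hat\pi(i)}\sum_{x\ne y}a_i(x)a_j(y)\pi(x)Q(x,y).\]
Suppose that for each pair with $\hat Q(i,j)>0$ we have a coupling $\kappa_{ij}$ of $\pi_i$ and $\pi_j$ such that
\begin{equation}\label{quality}
\chi\,\hat\pi(i)\hat Q(i,j)\kappa_{ij}(x,y)\le a_i(x)a_j(y)\pi(x)Q(x,y)\quad\text{for all }x\ne y.
\end{equation}
The main theorem of \cite{Chen} then gives
\begin{equation}\label{rule}
\lambda(Q)\ge\min\{\chi\lambda(\hat Q),\ \min_{i\in I}\lambda(Q_i)\},
\end{equation}
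and the same inequality for $\alpha$ and for the log-Sobolev constant.

The rule \eqref{rule} divides the capacity of each edge between the projection and restriction chains in proportions fixed by the $a_i$, regardless of how much the couplings use. Over many steps this can waste almost everything (Example \ref{ex-path}). We therefore charge each step only for what it uses.

A \emph{split} of a probability measure $\mu$ on $\Omega$ is a convex combination $\mu=p_1\mu_1+p_2\mu_2$ of probability measures with $p_1,p_2>0$, together with a coupling $\kappa$ of $\mu_1$ and $\mu_2$ under which the two states are equal or adjacent. This is a two-class fuzzy partition of the support of $\mu$, with $a_i=p_i\mu_i/\mu$, whose coupling satisfies \eqref{quality} for some $\chi>0$. The \emph{load} of the split on the edge $\{x,y\}$ is $p_1p_2(\kappa(x,y)+\kappa(y,x))$.

A \emph{decomposition tree} for $\mu$, or simply a \emph{tree}, is obtained by splitting $\mu$, then splitting $\mu_1$ and $\mu_2$, and so on, until after finitely many splits only point masses remain. Its load $L:E\to[0,\infty)$ is zero if there is no split, and otherwise
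\[L(\{x,y\}):=p_1p_2(\kappa(x,y)+\kappa(y,x))+p_1L_1(\{x,y\})+p_2L_2(\{x,y\}),\]
where $L_1,L_2$ are the loads of the two subtrees. The \emph{decomposition constant} of $Q$ is
\[\beta(Q):=\sup_{\text{trees for }\pi}\ \min_{e\in E}\frac{c(e)}{L(e)}.\]
By convention $\lambda$, $\alpha$ and $\beta$ are infinite for one-state chains and zero for reducible chains.

\begin{proposition}\label{basic}
We have $\lambda(Q)\ge\beta(Q)$ and $\alpha(Q)\ge\beta(Q)$, and $\beta(Q)=\lambda(Q)$ if $|\Omega|=2$. Moreover, for a fuzzy partition with any number of classes and couplings satisfying \eqref{quality},
\[\beta(Q)\ge\min\{\chi\beta(\hat Q),\ \min_{i\in I}\beta(Q_i)\}.\]
\end{proposition}

Suppose that \eqref{rule} is applied finitely many times, to restriction and projection chains alike, until all remaining chains have at most two states. By Proposition \ref{basic} and induction, the resulting bound on $\lambda(Q)$ is at most $\beta(Q)$, and the resulting bound on $\alpha(Q)$ is at most $2\beta(Q)$. Upper bounds on $\beta$ therefore limit every such use of \cite{Chen}. Lower bounds on $\beta$ refer to the more economical accounting above.

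\subsection{Main Results}

\begin{theorem}\label{main}
Every normalized irreducible reversible chain satisfies
\[\frac{\Phi^2}{C\log^3\pi_{\min}^{-1}}\ \le\ \beta(Q)\ \le\ \frac{4\Phi^2}{q_{\min}}.\]
\end{theorem}

The lower bound needs no symmetry, product structure or negative dependence. Whenever $1/\lambda(Q)$ and $\log\pi_{\min}^{-1}$ are polynomial in the size of a problem, two-class fuzzy decompositions prove a polynomial bound on the relaxation time. This is an existence statement, and we do not bound the size of the tree. For simple random walks on bounded-degree graphs, the theorem says that the method reaches the lower end of Cheeger's inequality, up to a cubed logarithm, wherever the true spectral gap lies.

The lower bound comes from converting canonical paths into a tree. A \emph{routing} with congestion $B$ and length $\ell$ is a random simple path $\gamma$ in $G$ whose first and last vertices are independent with law $\pi$, which has at most $\ell$ edges, and which satisfies $\Prob(e\in\gamma)\le Bc(e)$ for all $e\in E$.

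\begin{theorem}\label{convert}
If a normalized irreducible reversible chain has a routing with congestion $B$ and length $\ell$, then
\[\beta(Q)\ge\frac{1}{C\,B(B+\ell)\log\pi_{\min}^{-1}}.\]
\end{theorem}

Finally, all three logarithms in Theorem \ref{main} are needed.

\begin{theorem}\label{sharp}
Let $G_n$ be a uniformly random simple $3$-regular graph on $n$ vertices, $n$ even. Let $Q_{n,k}$ be the simple random walk on the graph obtained from $G_n$ by replacing each edge with a path of $k$ edges. With probability tending to one, for all integers $1\le k\le n^{1/20}$,
\[\Phi\asymp\frac1k\quad\text{and}\quad\beta(Q_{n,k})\asymp\frac{1}{k^2\log^3n}\asymp\frac{\Phi^2}{\log^3\pi_{\min}^{-1}}.\]
\end{theorem}

For $k=1$ one has $\lambda\asymp1$ and $\alpha\asymp1/\log n$ \cite{BT}, so this upper bound on $\beta$ cannot be obtained by testing either inequality under $\pi$. Our test functions are instead built adaptively while descending the tree.

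\section{Related Works and Examples}
The recursive method originates with Lu and Yau \cite{LY} and was developed by Jerrum and Son \cite{JS}, Jerrum et al.\ \cite{JSTV} and Hermon and Salez \cite{HS}. These works and \cite{Chen} start from a given decomposition, as do the overlapping decompositions of Madras and Randall \cite{MR} and the framework of Qin \cite{Qin}. For exact partitions, our load is the capacity of a generator constructed in \cite[Section 2.3]{HS}, and the proof of Proposition \ref{basic} follows the arguments of \cite{HS,Chen}. A tree is a finite localization process in the sense of Chen and Eldan \cite{CE}. Chen, Feng, Ju, Miao, Yin and Zhang \cite{CFJ} combine localization with transport along long paths, and they also allow the Dirichlet form to be shared freely among the pieces. Our upper bounds concern couplings along single transitions and make no claim about their method.

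The strength of other proof techniques has been studied before. Sinclair \cite{Sin}, using the work of Leighton and Rao \cite{LR}, showed that multicommodity flows characterize rapid mixing. Kahale \cite{Kah} showed that optimally weighted flows give the spectral gap up to a factor $O(\log^2|\Omega|)$, and that this is tight. In contrast, Kumar and Ramesh \cite{KR} found rapidly mixing chains for which Markovian couplings need exponential time. We know of no earlier general existence theorem or sharp limitation for decomposition with one-step couplings. Eppstein and Frishberg \cite{EF} build flows from decompositions, which is the direction opposite to Theorem \ref{convert}.

Several ingredients of our proofs are borrowed. Lemma \ref{routing} is a weighted form of the short-path theorem of \cite{LR}, proved with the embedding method of \cite{LLR}. Lemma \ref{margulis} extends to trees an inequality of the type proved by Margulis \cite{Mar} for product measures. The peeling of small subgraphs of random graphs along long paths appears in work on local and global metric embeddings \cite{ALN,CMM}. We make it online with a closure operation of the kind used by Hrushovski \cite{Hru}.

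\begin{example}\label{ex-path}
Consider the walk on $\{1,\dots,n\}$, $n\ge4$, which jumps to each neighbor at rate $1/2$, so that $\lambda(Q)\asymp n^{-2}$. A positive bound from \eqref{rule} requires every class to be an interval. It also requires that, for two coupled classes, each point of one is within distance one of the other. The only such exact partitions are the trivial one and the partition into singletons, and neither simplifies the chain.

Now iterate \eqref{rule} with two fuzzy classes at each step. Each class loses at most one vertex at each end of its parent interval. Hence, for $m=\lfloor n/2\rfloor$, all classes in the first $m-2$ generations contain $\{m-1,\dots,m+2\}$. The quantity $s:=Q(m,m+1)+Q(m+1,m)$ equals $1$ initially, and its values for the two restriction chains add up to its value for the parent. So some chain in generation $m-2$ has $s\le2^{2-m}$. Testing with the indicator of $\{x\le m\}$ shows that its Poincaré constant is at most $s$. The final bound is therefore at most $2^{3-n/2}$.

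On the other hand, Step 1 in Section \ref{sec-convert} gives $\beta(Q)\ge1/(60n^2)$, which is the correct order.
\end{example}

\begin{example}
For the simple random walk on $\{0,1\}^n$, revealing the coordinates one by one gives a tree with load $2^{-n-1}$ on each edge. Thus $\beta(Q)=\lambda(Q)=2/n$, while $4\Phi^2/q_{\min}=4/n$. For the simple random walk on a complete binary tree with $n$ vertices, $\lambda(Q)\asymp\Phi\asymp1/n$ (see \cite{LP}), but Theorem \ref{main} gives $\beta(Q)\le C/n^2$.
\end{example}

\section{Proofs}

\subsection{Proof of Proposition \ref{basic}}
Let $(\mathcal R,\Psi(u,v))$ be either $(\Var,(u-v)^2)$ or $(\Ent,(u-v)(\log u-\log v))$. In both cases $\Psi$ is convex. We claim that if $\mu$ has a tree with load $L$, then for all $f>0$,
\begin{equation}\label{sound}
\mathcal R_\mu f\le\sum_{e=\{x,y\}\in E}L(e)\Psi(f(x),f(y)).
\end{equation}
Consider the first split and put $u_i:=\E_{\mu_i}f$. Then
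\[\mathcal R_\mu f=p_1\mathcal R_{\mu_1}f+p_2\mathcal R_{\mu_2}f+\mathcal R_p u.\]
The last term is at most $p_1p_2\Psi(u_1,u_2)$. This is an identity for the variance, and for the entropy it follows from $\log\E_pu\ge\E_p\log u$. By Jensen's inequality, $\Psi(u_1,u_2)\le\sum_{x,y}\kappa(x,y)\Psi(f(x),f(y))$. Induction gives \eqref{sound}, and hence $\lambda(Q),\alpha(Q)\ge\beta(Q)$. On two states, the split into point masses gives $c/L=c/(p_1p_2)=\lambda(Q)$.

For the last assertion let $0<t<\min\{\chi\beta(\hat Q),\min_i\beta(Q_i)\}$. Choose trees for $\hat\pi$ and for each $\pi_i$ whose loads satisfy
\[t\hat L(\{i,j\})\le\chi\hat\pi(i)\hat Q(i,j),\qquad t\hat\pi(i)L_i(\{x,y\})\le a_i(x)a_i(y)c(\{x,y\}).\]
By reversibility we may assume that $\kappa_{ji}$ is the transpose of $\kappa_{ij}$. Let $\kappa_{ii}$ be the diagonal coupling. In the tree for $\hat\pi$, replace each measure $\hat\mu$ by $\sum_i\hat\mu(i)\pi_i$ and each coupling $\hat\kappa$ by $\sum_{i,j}\hat\kappa(i,j)\kappa_{ij}$. The leaves become the measures $\pi_i$, and we attach their trees. This gives a tree for $\pi$, and by \eqref{quality} its load on $e=\{x,y\}$ satisfies
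\[tL(e)\le\sum_{i\ne j}a_i(x)a_j(y)c(e)+\sum_ia_i(x)a_i(y)c(e)=c(e).\]
Hence $\beta(Q)\ge t$. \hfill\qed

\subsection{The Upper Bound in Theorem \ref{main}}

\begin{lemma}\label{margulis}
Let $S\subseteq\Omega$, and let $W$ be the set of all endpoints of edges in $\partial S$. If $\mu$ has a tree with load $L$, then
\[\mu(S)^2\mu(S^c)^2\le\tfrac12\,\mu(W)L(\partial S).\]
\end{lemma}

\begin{proof}
We use induction on the tree, the case of a point mass being trivial. Put $v:=\mu(S)\mu(S^c)$ and $\bar v:=\sum_ip_i\mu_i(S)\mu_i(S^c)$. By the induction hypothesis and the Cauchy--Schwarz inequality,
\[\bar v^2\le\tfrac12\,\mu(W)\big(p_1L_1(\partial S)+p_2L_2(\partial S)\big).\]
Let $\xi$ be the probability under $\kappa$ that the two states form an edge of $\partial S$. On that event both states lie in $W$, so $\xi\le\min_i\mu_i(W)\le\mu(W)$. Also $|\mu_1(S)-\mu_2(S)|\le\xi$. Since $v+\bar v\le1/2$,
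\[v^2-\bar v^2\le\tfrac12(v-\bar v)=\tfrac12\,p_1p_2(\mu_1(S)-\mu_2(S))^2\le\tfrac12\,\mu(W)\,p_1p_2\xi.\]
Adding the two inequalities completes the induction.
\end{proof}

Take $\mu=\pi$ and a set $S$ attaining $\Phi$. Each $x\in W$ lies on an edge of $\partial S$ with capacity at least $q_{\min}\pi(x)$, so $\pi(W)\le2c(\partial S)/q_{\min}$. Every tree for $\pi$ therefore satisfies
\[\min_e\frac{c(e)}{L(e)}\le\frac{c(\partial S)}{L(\partial S)}\le\frac{2\pi(W)c(\partial S)}{\pi(S)^2}\le\frac{4\Phi^2}{q_{\min}},\]
which is the upper bound. \hfill\qed

\subsection{Building Trees from Flows}
A \emph{flow} from $\mu$ to $\nu$ is an antisymmetric function $J$ on ordered pairs of adjacent states with $\sum_yJ(x,y)=\mu(x)-\nu(x)$ for all $x$. We write $|J|(\{x,y\}):=|J(x,y)|$ and $\|J\|(x):=\sum_y|J(x,y)|$. Suppose that
\begin{equation}\label{legal}
\sum_yJ(x,y)_+\le\mu(x)\quad\text{for all }x.
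\end{equation}
Placing mass $J(x,y)_+$ at $(x,y)$ and the rest of $\mu(x)$ at $(x,x)$ then gives a coupling $\kappa$ of $\mu$ and $\nu$. It can be used in a split, and $\kappa(x,y)+\kappa(y,x)=|J(x,y)|$ on edges.

We first show that trees exist, with no control on the load.

\begin{lemma}\label{exist}
Every probability measure whose support is connected in $G$ has a tree.
\end{lemma}

\begin{proof}
We use induction on the size of the support $\Lambda$ of $\mu$. The case $|\Lambda|\le2$ is clear. Otherwise, fix a spanning tree of $\Lambda$ and two of its leaves $u,v$. Let $\nu$ be $\mu$ conditioned on $\Lambda\setminus\{u,v\}$, and put
\[\mu_{a,b}:=a\delta_u+b\delta_v+(1-a-b)\nu.\]
Write $\mu=\mu_{a_0,b_0}$. Fix $0<\zeta<1-a_0-b_0$, let $\psi(a,b):=\zeta(a^2+b^2)-a-b$, and let
\[D:=\{(a,b):a,b\ge0,\ a+b\le1,\ \psi(a,b)\ge\psi(a_0,b_0)\}.\]
On $D$ we have $a+b\le\zeta+a_0+b_0<1$, so the masses of the states in $\Lambda\setminus\{u,v\}$ are bounded away from zero. Consider the flow along the spanning tree from $\mu_{a,b}$ to $\mu_{a',b'}$. It satisfies \eqref{legal} at $u$ and $v$ automatically, and it is $O(|a-a'|+|b-b'|)$ on every edge. Hence there is $\xi>0$ such that \eqref{legal} holds for any two points of $D$ within Euclidean distance $2\xi$. We also take $\xi$ smaller than the distance from $D$ to the line $a+b=1$.

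From a point of $D$ with $ab>0$, move in both directions along a line orthogonal to $\nabla\psi$, stopping after distance $\xi$ or on reaching an axis. Moving a distance $d$ raises $\psi$ by $\zeta d^2$. So both endpoints lie in $D$, and we may split the current measure into the two corresponding measures. Since $\psi$ is bounded on $D$, every branch reaches an axis within a bounded number of splits. There the support is connected and smaller than $\Lambda$, and the induction hypothesis applies.
\end{proof}

The next lemma replaces a long transport by many small splits. Let
\[H(p):=-p\log p-(1-p)\log(1-p),\]
and note that $H(p)=H(1-p)\le p\log(e/p)$.

\begin{lemma}\label{segment}
Let $\mu_0,\mu_1$ be probability measures of full support which have trees with loads $L_0,L_1$. Let $J$ be a flow from $\mu_0$ to $\mu_1$ with $\|J\|\le R(\mu_0+\mu_1)$, where $R\ge1$. For all $p\in(0,1)$ and $\epsilon>0$, the measure $\mu_p:=(1-p)\mu_0+p\mu_1$ has a tree with load at most
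\[(1-p)L_0+pL_1+7R\,H(p)|J|+\epsilon.\]
\end{lemma}

\begin{proof}
For a large integer $N$, put $s_{-N-1}:=0$ and $s_{N+1}:=1$, and define $s_j$ for $|j|\le N$ by
\[\log\frac{s_j}{1-s_j}=\log\frac p{1-p}+\frac j{4R}.\]
Let $d_j:=s_{j+1}-s_{j-1}$, and let $\sigma_j$ be the maximum of $s(1-s)$ on $[s_{j-1},s_{j+1}]$. In the variable $u=\log\frac s{1-s}$ we have $ds/du=s(1-s)$, and $\log(s(1-s))$ is $1$-Lipschitz. Hence for $|j|<N$,
\begin{equation}\label{grid}
\frac{\sigma_j}{2\sqrt e\,R}\le d_j\le\frac{s_{j-1}(1-s_{j-1})}{R}.
\end{equation}
The first inequality also holds for $|j|=N$, where $d_j\ge\sigma_j$.

The flow $d_jJ$ goes from $\mu_{s_{j-1}}$ to $\mu_{s_{j+1}}$, and it satisfies \eqref{legal}. For $|j|<N$ this follows from \eqref{grid} and $s(1-s)(\mu_0+\mu_1)\le\mu_s$. For $|j|=N$ it holds when $N$ is large, because $d_{\pm N}\to0$ and $\mu_s\ge\min\{\mu_0,\mu_1\}>0$. So we may split $\mu_{s_j}$ into $\mu_{s_{j-1}}$ and $\mu_{s_{j+1}}$. With $v_j:=(s_j-s_{j-1})(s_{j+1}-s_j)$, this split has load $(v_j/d_j)|J|$.

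Repeat these splits starting from $s_0=p$, and follow a random branch chosen according to the weights of the splits. The parameter $s$ is a martingale absorbed at $0$ and $1$, and its step from $s_j$ has variance $v_j$. Since $H''(s)=-1/(s(1-s))$, that step lowers the expectation of $H(s)$ by at least
\[\frac{v_j}{2\sigma_j}\ge\frac1{7R}\cdot\frac{v_j}{d_j}.\]
Thus the first $t$ generations have total load at most $7RH(p)|J|$, whatever $t$ is.

After $t$ generations, attach the given trees to the branches absorbed at $0$ and $1$. These have probabilities at most $1-p$ and $p$. Complete the other branches with fixed trees for the finitely many measures $\mu_{s_j}$, which exist by Lemma \ref{exist}. The probability of these branches tends to zero as $t\to\infty$, so they contribute at most $\epsilon$ for large $t$.
\end{proof}

To handle measures without full support, put $\mu^\epsilon:=(1-\epsilon)\mu+\epsilon\pi$. We call $L:E\to[0,\infty)$ a \emph{budget} for $\mu$ if $\mu^\epsilon$ has a tree with load at most $L+o(1)$ as $\epsilon\downarrow0$. Since $\pi^\epsilon=\pi$, any budget $L$ for $\pi$ gives $\beta(Q)\ge\min_ec(e)/L(e)$.

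\begin{lemma}\label{budget}
Let $R\ge1$. The following hold for arbitrary probability measures.
\begin{enumerate}
\item[(a)] Zero is a budget for every point mass.
\item[(b)] Suppose $\mu_0,\mu_1$ have budgets $L_0,L_1$ and $J$ is a flow between them with $\|J\|\le R(\mu_0+\mu_1)$. Then $(1-p)L_0+pL_1+7RH(p)|J|$ is a budget for $(1-p)\mu_0+p\mu_1$.
\item[(c)] Suppose $\mu_1,\dots,\mu_m$ have budgets $L_i$ and flows $J_i$ to a common measure, with $\|J_i\|\le R\mu_i$. For positive weights $w_i$ with sum one, the mixture $\sum_iw_i\mu_i$ has the budget
\[\sum_iw_i\Big(L_i+7R\big(\lceil\log_2m\rceil+\log w_i^{-1}\big)|J_i|\Big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In this part, implied constants may depend on the chain but not on $\epsilon$. Any two probability measures are joined by a flow along a spanning tree with $|J|\le1$. If one of them is at least $\pi/2$, the flow condition of Lemma \ref{segment} holds with $R=2|\Omega|/\pi_{\min}$. Every probability measure $\nu\ge\pi/2$ is a mixture of the fixed measures $(\delta_y+\pi)/2$, $y\in\Omega$. By Lemma \ref{exist} and at most $|\Omega|$ applications of Lemma \ref{segment}, all such $\nu$ have trees with load $O(1)$.

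Fix a walk $x=x_0,x_1,\dots,x_m$ in $G$ which visits every state. Let $g$ be the law of $x_Z$, where $Z$ is a sum of $m$ independent Bernoulli variables with mean $\epsilon^2$. Changing one variable moves $x_Z$ along one edge, so revealing the variables one at a time gives a tree for $g$ with load $O(\epsilon^2)$. Moreover, $g$ has full support and $g=\delta_x+O(\epsilon^2)$. For small $\epsilon$ we can thus write $\delta_x^\epsilon=(1-\epsilon)g+\epsilon\nu$ with a probability measure $\nu=\pi+O(\epsilon)\ge\pi/2$. Lemma \ref{segment} gives a tree for $\delta_x^\epsilon$ with load $O(\epsilon+H(\epsilon))=o(1)$.

(b) Apply Lemma \ref{segment} to $\mu_0^\epsilon$, $\mu_1^\epsilon$ and the flow $(1-\epsilon)J$.

(c) We use induction on $m$, the case $m=1$ being trivial. Divide the indices into sets $I',I''$ of size at most $\lceil m/2\rceil$, with total weights $p',p''$. Let $J':=\sum_{i\in I'}(w_i/p')J_i$, and define $J''$ likewise. The flow $J'-J''$ joins the two normalized partial mixtures and satisfies the hypothesis of (b). Furthermore,
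\[H(p')|J'-J''|\le\log\frac e{p'}\sum_{i\in I'}w_i|J_i|+\log\frac e{p''}\sum_{i\in I''}w_i|J_i|.\]
Combine (b) with the induction hypothesis. For $i\in I'$, the coefficient of $7Rw_i|J_i|$ is at most
\[\lceil\log_2m\rceil-1+\log\frac{p'}{w_i}+\log\frac e{p'}=\lceil\log_2m\rceil+\log w_i^{-1},\]
and the same holds for $i\in I''$.
\end{proof}

\subsection{Proof of Theorem \ref{convert}}\label{sec-convert}
The plan is to write $\pi$ as a mixture of measures $\nu_x$, each spread over the paths starting at $x$. The tree first selects $x$, then a path, and then a vertex on that path. We construct the budgets in the reverse order.

Put $M:=\log\pi_{\min}^{-1}$, so that $M\ge\log|\Omega|\ge\log2$. We begin by thinning the routing. By Carathéodory's theorem, we may assume that each pair of endpoints uses at most $|\Omega|^2$ paths, without changing the probabilities $\Prob(e\in\gamma)$. For each pair, discard the paths of conditional probability less than $1/(2|\Omega|^2)$ and renormalize. This at most doubles the congestion, which we still call $B$. Let $P_x$ be the law of $\gamma$ given that it starts at $x$. Then $P_x$ charges at most $|\Omega|^3$ paths, each with probability at least $\pi_{\min}/(2|\Omega|^2)$.

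Let $K:=1+B+\ell$. The number $|\gamma|$ of vertices of $\gamma$ is at most $K$. Since $Q$ is normalized,
\begin{equation}\label{vertex}
\Prob(z\in\gamma)\le\pi(z)+\sum_{e\ni z}\Prob(e\in\gamma)\le K\pi(z)\quad\text{for all }z\in\Omega.
\end{equation}
Let $u_\gamma$ be the uniform measure on the vertices of $\gamma$, and let $\1_\gamma$ be the indicator of its edges. Any two probability measures on $\gamma$ are joined by a flow with $|J|\le\1_\gamma$. For this flow, $\|J\|\le2$ on $\gamma$ and $\|J\|=0$ elsewhere.

\medskip\noindent\emph{Step 1: for any simple path $\gamma$, the measure $u_\gamma$ has the budget $30|\gamma|\1_\gamma$.}
For $|\gamma|=1$ this is Lemma \ref{budget}(a). For $|\gamma|=m\ge2$, cut $\gamma$ into two paths with at most $\lceil m/2\rceil\le2m/3$ vertices each, and apply Lemma \ref{budget}(b) with $R=2m$. By induction, each edge of $\gamma$ needs at most $20m+14m\log2\le30m$.

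\medskip\noindent\emph{Step 2: the measures $\nu_x$.}
By \eqref{vertex}, $b(z):=1-\Prob(z\in\gamma)/(2K\pi(z))$ lies in $[1/2,1]$. Define
\[\nu_x:=\frac1{Z_x}\Big(b(x)\delta_x+\sum_\gamma P_x(\gamma)\frac{|\gamma|}{2K}\,u_\gamma\Big),\]
where $Z_x\in[1/2,3/2]$ is the normalizing constant. Then
\begin{equation}\label{mixture}
\pi=\sum_x\pi(x)Z_x\,\nu_x\quad\text{and}\quad\nu_x(z)\ge\frac{P_x(z\in\gamma)}{3K}.
\end{equation}
The weight $w_\gamma$ of $u_\gamma$ in $\nu_x$ is at most $P_x(\gamma)$. The flow $J_\gamma$ along $\gamma$ from $u_\gamma$ to $\delta_x$ satisfies $\|J_\gamma\|\le2Ku_\gamma$. Apply Lemma \ref{budget}(c) with common measure $\delta_x$, giving the component $\delta_x$ zero flow and zero budget. As $w\log(e/w)$ increases on $(0,1]$,
\[w_\gamma\log w_\gamma^{-1}\le P_x(\gamma)\log\frac e{P_x(\gamma)}\le CM\,P_x(\gamma).\]
It follows that $e\mapsto CKM\,P_x(e\in\gamma)$ is a budget for $\nu_x$.

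\medskip\noindent\emph{Step 3: the measure $\pi$.}
The flow $\sum_\gamma w_\gamma J_\gamma$ goes from $\nu_x$ to $\delta_x$. The $P_x$-average of the unit flow along $\gamma$ goes from $\delta_x$ to $\pi$. Their sum $J_x$ is a flow from $\nu_x$ to $\pi$, and by \eqref{mixture},
\[|J_x|(e)\le2P_x(e\in\gamma),\qquad\|J_x\|(z)\le4P_x(z\in\gamma)\le12K\nu_x(z).\]
Apply Lemma \ref{budget}(c) to the mixture in \eqref{mixture}, whose weights lie between $\pi(x)/2$ and $3\pi(x)/2$. We find that $\pi$ has the budget
\[CKM\,\Prob(e\in\gamma)\le CKMB\,c(e).\]
Since $\ell\ge1$, we have $K\le2(B+\ell)$, and the theorem follows. \hfill\qed

\subsection{The Lower Bound in Theorem \ref{main}}
The lower bound follows from Theorem \ref{convert} and the next lemma. We use Bourgain's theorem \cite{Bou}: any metric $d$ on $N\ge2$ points admits a map $F$ into $\ell_1$ with $d(x,y)\le\|F(x)-F(y)\|_1\le C(\log N)\,d(x,y)$.

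\begin{lemma}\label{routing}
A normalized chain has a routing whose congestion and length are at most $CM/\Phi$, where $M=\log\pi_{\min}^{-1}$.
\end{lemma}

\begin{proof}
Let $w:E\to[0,\infty)$ satisfy $\sum_ec(e)w(e)=1$. We will find a state $o$ and walks $\gamma_x$ from each $x$ to $o$, with at most $CM/\Phi$ edges each, whose $w$-lengths satisfy $\sum_x\pi(x)w(\gamma_x)\le CM/\Phi$. Joining two independent samples from $\pi$ through $o$ and erasing loops then gives a short random path with $\E\,w(\gamma)\le CM/\Phi$. By the minimax theorem, a single law on such short paths achieves this for every $w$, which is the claim.

Write $|\nabla f|(\{x,y\}):=|f(x)-f(y)|$. Integrating the definition of $\Phi$ over level sets gives
\[\Phi\sum_{x,y}\pi(x)\pi(y)|f(x)-f(y)|\le2\sum_ec(e)|\nabla f|(e)\]
for all $f$. It also gives $\Phi\,\E_\pi f\le\sum_ec(e)|\nabla f|(e)$ when $f\ge0$ and $\pi(f>0)\le1/2$.

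Let $d$ be the shortest-path metric for the edge lengths $1+w(e)$. Apply the first inequality to the coordinates of Bourgain's map. Since $c(E)\le1/2$, this gives $\sum_{x,y}\pi(x)\pi(y)d(x,y)\le CM/\Phi$. Hence some $d$-ball $A_1$ of radius $CM/\Phi$ has $\pi(A_1)\ge1/2$. Let $o$ be its center.

Given $A_j$ with $\pi(A_j^c)\le2^{-j}$, let $f$ be the distance to $A_j$ for the edge lengths $2^j+w(e)$. The edges meeting $A_j^c$ have total capacity at most $2^{-j}$, so $\Phi\,\E_\pi f\le2$. Thus $A_{j+1}:=\{f\le2^{j+2}/\Phi\}$ contains $A_j$ and satisfies $\pi(A_{j+1}^c)\le2^{-j-1}$. Each point of $A_{j+1}$ is joined to $A_j$ by a path with at most $4/\Phi$ edges and $w$-length at most $2^{j+2}/\Phi$. Moreover $A_j=\Omega$ as soon as $2^{-j}<\pi_{\min}$.

Let $\gamma_x$ descend through these sets to $A_1$ and then follow a $d$-geodesic to $o$. The passage from $A_{j+1}$ to $A_j$ is needed only when $x\notin A_j$, so it adds at most $4/\Phi$ to the average $w$-length. There are at most $CM$ passages, which proves both bounds.
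\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
Throughout, $n$ is large, $G$ is the subdivided graph, and $r:=\lfloor k\log n/400\rfloor$. Distances are graph distances in $G$, and $e(U)$ is the number of edges inside a vertex set $U$.

\medskip\noindent\emph{Step 1: properties of the graph.}
With probability tending to one, every set $A$ of at most $n/2$ vertices of $G_n$ has at least $|A|/C$ boundary edges \cite{Bol}. Suppose $S$ has $t$ boundary edges in $G$. Then all but at most $t$ of the subdivided edges lie entirely inside or entirely outside $S$. By expansion, one of $S,S^c$ contains at most $Ct$ original vertices, and hence at most $Ckt$ vertices in all. So $\Phi\ge1/(Ck)$. The reverse bound is trivial for $k=1$, and otherwise follows by taking $S$ to be the interior of a subdivided edge. Since $\log\pi_{\min}^{-1}\asymp\log n$, Theorem \ref{main} gives the lower bound on $\beta$.

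For the upper bound we use two facts. First, a ball of radius $10r$ has at most $Ck2^{(\log n)/40}\le n^{0.07}$ vertices, and $r\le n^{0.06}$. Second, with probability tending to one, for all $k$,
\begin{equation}\label{sparse}
e(U)\le\Big(1+\frac1{24r}\Big)|U|\quad\text{whenever }|U|\le\sqrt n.
\end{equation}
To prove \eqref{sparse}, generate $G_n$ by the configuration model, which is simple with probability bounded away from zero. Let $u\le\sqrt n$ and $j:=\lfloor16u/\log n\rfloor+1$. The probability that some $u$ vertices span at least $u+j$ edges is at most
\[\binom nu2^{3u}\Big(\frac{2u}n\Big)^{u+j}\le e^{4u}\Big(\frac2{\sqrt n}\Big)^j\le(2n^{-1/4})^j.\]
Here we choose one half-edge from each of $u+j$ edges and expose their partners in turn. Each $j$ arises from $O(\log n)$ values of $u$, so the sum over $u$ tends to zero. We may thus assume that any $u\le\sqrt n$ vertices of $G_n$ span at most $u+16u/\log n$ edges.

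Now let $U$ be a set in $G$ with $|U|\le\sqrt n$ and $e(U)>|U|$. Repeatedly delete vertices with at most one neighbor in the set. This does not decrease the number of edges minus the number of vertices. What remains is the subdivision of a subgraph of $G_n$ with $u$ vertices and $u+j$ edges, where $j\ge e(U)-|U|$. It has at least $ku$ vertices, so $j\le16|U|/(k\log n)\le|U|/(24r)$. This proves \eqref{sparse}.

\medskip\noindent\emph{Step 2: an online partition of unity.}
An expander has no slowly varying partition of unity with small supports. We show that one can be built on a small set of vertices, even if that set is revealed gradually.

\begin{lemma}\label{online}
Assume \eqref{sparse}. There is a deterministic rule which receives sets $U_1\subseteq U_2\subseteq\cdots$ of size at most $\sqrt n/(49r)$, one at a time, and produces sets $V_1\subseteq V_2\subseteq\cdots$ with $V_t\supseteq U_t$. When a vertex $x$ enters $V_t$, it is permanently assigned nonnegative integers $h_z(x)$, indexed by labels $z\in\mathbb N$, such that
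\begin{enumerate}
\item[(a)] $\sum_zh_z(x)=r$, and at most two terms are nonzero;
\item[(b)] $|h_z(x)-h_z(y)|\le1$ for adjacent $x,y\in V_t$;
\item[(c)] for each $z$, any two vertices with $h_z>0$ are at distance at most $8r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(U):=(1+\frac1{12r})|U|-e(U)$. By \eqref{sparse}, $\phi(U)\ge|U|/(24r)$ when $|U|\le\sqrt n$. Put $V_0:=\varnothing$, and let $V_t$ minimize $\phi$ among supersets of $V_{t-1}\cup U_t$ with at most $\sqrt n$ vertices, ties being broken by a fixed order. Adding a vertex raises $\phi$ by at most $2$. By induction,
\[|V_{t-1}\cup U_t|\le49r|U_t|\le\sqrt n,\qquad\phi(V_t)\le2|U_t|,\qquad|V_t|\le48r|U_t|,\]
so $V_t$ is well defined.

We claim that the induced graph on $V_t$ can be built from the one on $V_{t-1}$ by successively adding
\begin{enumerate}
\item[(i)] a vertex with at most one neighbor among the earlier vertices;
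\item[(ii)] a cycle on at most $4r$ vertices with no neighbor among the earlier vertices; or
\item[(iii)] an induced path on $4r$ vertices, joined to the earlier vertices by one edge at each end and by no other edge.
\end{enumerate}
It suffices to show that whenever $V_{t-1}\subsetneq W\subseteq V_t$, one such piece contained in $Y:=W\setminus V_{t-1}$ can be removed from $W$. We have $\phi(W)\ge\phi(V_{t-1})$, by minimality if $t>1$ and by \eqref{sparse} if $t=1$. Hence
\[s:=e(W)-e(V_{t-1})-|Y|\le\frac{|Y|}{12r}.\]
Take degrees in the graph induced on $W$, and let $e'$ be the number of edges between $Y$ and $V_{t-1}$. Then $2s=e'+\sum_{y\in Y}(\deg y-2)$. Suppose that no piece can be removed. All vertices of $Y$ then have degree at least two. Those of degree at least three form a set $Y_3$ with
\[|Y_3|\le2s\quad\text{and}\quad e'+\sum_{y\in Y_3}\deg y\le6s.\]
The set $Y\setminus Y_3$ induces disjoint paths with at most $4r-1$ vertices each, and each path sends two edges to $Y_3\cup V_{t-1}$. So there are at most $3s$ paths, and
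\[1\le|Y|\le2s+3s(4r-1)=(12r-1)s.\]
This contradicts $12rs\le|Y|$ and proves the claim.

We now give each vertex a triple $(z,z',j)$ with $z\ne z'$ and $0\le j<r$. It encodes $h_z=r-j$ and $h_{z'}=j$, all other values being zero. The \emph{successor} of $(z,z',j)$ is $(z,z',j+1)$ if $j+1<r$, and otherwise $(z',z'',0)$ with a new label $z''$. Passing to a successor changes each value by at most one.

In move (i), a vertex with an earlier neighbor receives the successor of that neighbor's triple. A vertex with no earlier neighbor receives $(z,z',0)$ with two new labels, and in move (ii) the whole cycle receives one such triple. In move (iii), choose two new labels $v,v'$ and treat each half of the path from its outer end. Start from the triple of the attached earlier vertex and take successors, using $v$ as the first new label and $v'$ as the second. Within $2r$ steps the triple $(v,v',0)$ is reached, and we repeat it on the rest of that half. The two halves then agree in the middle.

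Properties (a) and (b) are now clear. For (c), each label is created in a single move, which adds a connected set of at most $4r$ vertices. In later moves the label spreads only by passing to successors, and it disappears after at most $2r$ such steps. So it stays within distance $2r$ of that connected set.
\end{proof}

\noindent\emph{Step 3: choosing test functions along a branch.}
Fix a tree for $\pi$ with load $L$. Descend it at random, choosing each child with its weight $p_i$. This gives a martingale $\mu_0=\pi,\mu_1,\dots,\mu_\tau=\delta_X$. Given the branch up to time $t$, the state $X$ has law $\mu_t$. Put $\theta:=n^{-1/3}$ and $\eta:=n^{-1/4}$, and let
\[S_t:=\{x:\mu_s(x)\ge\theta\text{ for some }s\le t\}.\]
Then $S_0=\varnothing$ and $X\in S_\tau$. Doob's maximal inequality gives $\Prob(x\in S_\tau)\le\pi(x)/\theta$, so the event $\mathcal A:=\{|S_\tau|\le2/\theta\}$ has probability at least $1/2$.

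As long as $|S_t|\le2/\theta$, feed to Lemma \ref{online} the union $U_t$ of the balls of radius $10r$ around the points of $S_t$. This is allowed because $|U_t|\le2n^{1/3+0.07}\le\sqrt n/(49r)$. A label $z$ \emph{opens} at the first such time $t=t(z)$ at which $h_z$ is positive at some vertex within distance one of $S_t$.

By property (c), every vertex where $h_z$ is or ever becomes positive then lies, together with its neighbors, in a single one of the balls forming $U_t$. Hence $h_z$, extended by zero to all of $G$, is determined at time $t(z)$. It is $1$-Lipschitz on $G$, and its support has at most $n^{0.07}$ points. Put $f_z:=(h_z/r)^4$.

We claim that $\E_{\mu_t}f_z\le\eta$ at $t=t(z)$. Let $y$ be in the support of $f_z$, and let $N[y]$ consist of $y$ and its neighbors. Then $N[y]$ is disjoint from $S_{t-1}$, since otherwise $z$ would have opened earlier. The coupling in the split of $\mu_{t-1}$ shows that both children give $N[y]$ mass at least $\mu_t(y)$. Hence $\mu_t(y)\le\mu_{t-1}(N[y])\le4\theta$, and $\E_{\mu_t}f_z\le4\theta n^{0.07}\le\eta$.

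\medskip\noindent\emph{Step 4: comparing entropy with load.}
We estimate from both sides the quantity
\[\Sigma:=\E\sum_{z\text{ opens}}\Ent_{\mu_{t(z)}}(f_z+\eta).\]
If $f\ge0$ and $m:=\E_\mu f\le\eta$, then
\begin{align*}
\Ent_\mu(f+\eta)&=\E_\mu[(f+\eta)\log(1+f/\eta)]-(m+\eta)\log(1+m/\eta)\\
&\ge\E_\mu[f\log(1+f/\eta)-2f].
\end{align*}
By property (a), the sum of $f_z(X)$ over the labels that open is at most one. On $\mathcal A$, the state $X\in S_\tau$ has been assigned values, so some label that opens has $f_z(X)\ge1/16$. Therefore
\begin{equation}\label{lowerS}
\Sigma\ge\E\sum_{z\text{ opens}}f_z(X)\log\Big(1+\frac{f_z(X)}\eta\Big)-2\ge\frac1{32}\log\frac1{16\eta}-2\ge\frac{\log n}C.
\end{equation}

For the other direction, let $\Psi(u,v)=(u-v)(\log u-\log v)$. Consider an edge $\{x,y\}$ on which an open label $z$ takes the values $j$ and $j+1\le r$. Then
\[\Psi(f_z(x)+\eta,f_z(y)+\eta)\le\begin{cases}\dfrac{4(j+1)^3}{r^4}\cdot\dfrac4j&\text{if }j\ge1,\\[2ex] r^{-4}\log(1+1/\eta)&\text{if }j=0.\end{cases}\]
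Both bounds are at most $32/r^2$, since $\log(1+1/\eta)\le r^2$ for large $n$.

Apply \eqref{sound} to $f_z+\eta$ and the subtree at which $z$ opens, and take the sum and the expectation defining $\Sigma$. Each split is counted once for each label that has opened at or above its node. By property (a), at most four of these labels are nonzero at the ends of a given edge. Hence
\[\Sigma\le\frac{128}{r^2}\,L(E).\]
Together with \eqref{lowerS}, this gives $L(E)\ge r^2(\log n)/C$. Finally $c(E)=1/2$, so
\[\min_e\frac{c(e)}{L(e)}\le\frac{c(E)}{L(E)}\le\frac C{k^2\log^3n}.\]
As the tree was arbitrary, the theorem follows. \hfill\qed

\end{document}
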